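# Birkhoff's contraction bound and the linear convergence of the Ng–Qi–Zhou method for essentially positive tensors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An essentially positive tensor maps the positive orthant onto a set of finite diameter $\Delta$ in Hilbert's projective metric. For a matrix, Birkhoff's theorem says that the power method contracts this metric by the factor $\tanh(\Delta/4)$. We ask whether the same is true of the Ng–Qi–Zhou method. Let $D>0$ and $\theta=\tanh(D/4)$. We prove that the factor $\theta$ is valid for all essentially positive tensors of order $m$ with $\Delta\le D$ if and only if $e^{D/2}\ge m-2$. In particular, it is always valid for order three. In general, the worst factor is at most $\Lambda_{m-1}\theta$, where $\Lambda_{m-1}$ is the Lebesgue constant of Chebyshev interpolation, and this constant is optimal for even $m$. Uniformly in $m$ and $D$, the worst factor is $\theta\left(\frac2\pi\log\min\{m-1,\log(e/\theta)\}+O(1)\right)$.

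KEY WORDS: nonnegative tensor; essentially positive tensor; eigenvalue; Hilbert's projective metric; convergence rate; Bernstein inequality

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a nonnegative tensor of order $m\ge2$ and dimension $n\ge2$. Throughout, $d=m-1$. For a vector $x$, write $x^{[\alpha]}=(x_i^\alpha)_{1\le i\le n}$ and

$$\mathcal Ax^d=(f_i(x))_{1\le i\le n},\qquad f_i(x)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$

A number $\lambda$ is an eigenvalue of $\mathcal A$ if $\mathcal Ax^d=\lambda x^{[d]}$ for some $x\ne0$. Following Pearson [1], we call $\mathcal A$ essentially positive if $\mathcal Ax^d>0$ for every nonzero $x\ge0$. Equivalently, all the entries $a_{ij\dots j}$ are positive. By a theorem of Chang, Pearson, and Zhang [2], such a tensor has a largest eigenvalue $\lambda_*>0$ with a positive eigenvector. Ng, Qi, and Zhou [3] proposed to compute $\lambda_*$ by iterating

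$$F(x)=(\mathcal Ax^d)^{[1/d]}.$$

Zhang and Qi [4] proved that, for essentially positive tensors, this method converges linearly with the factor $1-\beta/\overline R$, where

$$\beta=\min_{i,j}a_{ij\dots j},\qquad \overline R=\max_i f_i(1,\dots,1).$$

Zhang, Qi, and Xu [5] and Lv and Chen [6] proved linear convergence of shifted methods for wider classes of tensors. Friedland, Gaubert, and Han [7] described the asymptotic rate through the Jacobian at the eigenvector. Hu, Huang, and Qi [8] and Lins [9] established R-linear convergence under weak hypotheses.

For a positive matrix, a more precise statement is available. Birkhoff [10] and Hopf [11] showed that its contraction ratio is determined by one geometric quantity, the diameter of its image. Gautier and Tudisco [12] extended this to multilinear maps by freezing all arguments but one; see also Fasino and Tudisco [13]. Their bound involves the diameters of the resulting linear maps. For an essentially positive tensor these can be infinite, and the bound then gives no contraction (Example 6.2).

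The definition of essential positivity says, however, that the *nonlinear* map $x\mapsto\mathcal Ax^d$ satisfies Birkhoff's hypothesis. We ask whether it also satisfies Birkhoff's conclusion. For $x,z>0$, let

$$h(x,z)=\log\max_i\frac{x_i}{z_i}-\log\min_i\frac{x_i}{z_i}$$

be Hilbert's projective metric, and define

$$\Delta(\mathcal A)=\sup_{x,z>0}h(\mathcal Ax^d,\mathcal Az^d),\qquad \kappa(\mathcal A)=\sup_{h(x,z)>0}\frac{h(F(x),F(z))}{h(x,z)}.$$

Is $\kappa(\mathcal A)\le\tanh(\Delta(\mathcal A)/4)$? If not, what replaces this bound?

For $D>0$, let $K_m(D)$ be the supremum of $\kappa(\mathcal A)$ over essentially positive tensors of order $m$ and dimension $n$ with $\Delta(\mathcal A)\le D$. It will turn out not to depend on $n$. Put

$$\theta=\tanh\frac D4,\qquad \Lambda_d=\frac1d\sum_{j=1}^d\cot\frac{(2j-1)\pi}{4d}.$$

The number $\Lambda_d$ is the Lebesgue constant of interpolation at $d$ Chebyshev nodes. We prove three results.

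1. $K_m(D)=\theta$ if $e^{D/2}\ge m-2$, and $K_m(D)>\theta$ otherwise (Theorem 4.1).
2. $K_m(D)\le\Lambda_{m-1}\theta$. For even $m$, no smaller constant works for all $D$ (Theorem 5.1).
3. $K_m(D)/\theta=\frac2\pi\log\min\{m-1,\log(e/\theta)\}+O(1)$, with an absolute implied constant (Theorem 5.2).

Thus Birkhoff's bound holds for order three. For each higher order, it fails exactly when the diameter is small. We have not found this question in the literature. We do not determine the exact value of $K_m(D)$ below the threshold, or the best constant in the second result for odd $m\ge5$.

Section 2 collects the facts that we need about the method. Section 3 reduces the question to one about two polynomials in one variable. The first result is proved in Section 4, where we also show that the resulting factor is always smaller than $1-\beta/\overline R$. The other two results are proved in Section 5, and Section 6 contains examples.

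Our lower bounds concern the actual behavior of the method: $K_m(D)$ is approached by its limiting convergence ratios on positive tensors with $\Delta\le D$, started at $(1,\dots,1)$ (Proposition 3.1).

## 2. PRELIMINARIES

Given $x^{(0)}>0$, the Ng–Qi–Zhou method computes, for $k=0,1,\dots$,

$$x^{(k+1)}=\frac{F(x^{(k)})}{\|F(x^{(k)})\|},\qquad \underline\lambda_k=\min_i\frac{f_i(x^{(k)})}{(x_i^{(k)})^d},\qquad \overline\lambda_k=\max_i\frac{f_i(x^{(k)})}{(x_i^{(k)})^d}.$$

The first part of the following theorem is from [3], and the second is [4, Theorem 4.2].

**Theorem 2.1**
Let $\mathcal A$ be essentially positive. Then $\underline\lambda_k\le\underline\lambda_{k+1}\le\lambda_*\le\overline\lambda_{k+1}\le\overline\lambda_k$ for all $k$. If $x^{(0)}=(1,\dots,1)$, then

$$\overline\lambda_{k+1}-\underline\lambda_{k+1}\le(1-\beta/\overline R)(\overline\lambda_k-\underline\lambda_k),\qquad k\ge1.$$

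We measure the gap by $\gamma_k=\log(\overline\lambda_k/\underline\lambda_k)$.

**Proposition 2.1**
Let $\mathcal A$ be essentially positive. For every $x^{(0)}>0$,

$$\gamma_{k+1}\le\kappa(\mathcal A)\gamma_k\quad(k\ge0),\qquad \gamma_1\le\Delta(\mathcal A). \tag{1}$$

Moreover,

$$e^{\Delta(\mathcal A)/2}\le\overline R/\beta-n+1. \tag{2}$$

*Proof*
We have $\gamma_k=d\,h(x^{(k+1)},x^{(k)})$ and $\gamma_1=h(\mathcal A(x^{(1)})^d,\mathcal A(x^{(0)})^d)$, which give (1).

Let $x>0$ with $\max_lx_l=1$, and put $s=\sum_lx_l^d\ge1$. Then $\beta s\le f_i(x)\le\beta s+\overline R-n\beta$ for all $i$. Hence $f_i/f_j\le\overline R/\beta-n+1$ for all $i,j$, and (2) follows. □

Since $\cot x-1/x$ is bounded on $(0,\pi/2)$, we also have the classical estimate

$$\Lambda_d=\frac2\pi\log d+O(1). \tag{3}$$

## 3. REDUCTION

Let $\mathcal P_d$ be the set of polynomials $P(t)=\sum_{j=0}^dP_jt^j$ with $P_j\ge0$ and $P(1)=1$. For $P,Q\in\mathcal P_d$, we always write

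$$p=\frac{P'(1)}d,\qquad q=\frac{Q'(1)}d,\qquad \tau=p-q,\qquad \delta(P,Q)=\sup_{s,t>0}\log\frac{P(t)Q(s)}{Q(t)P(s)}.$$

The first half of the next proof uses the standard estimate of a Lipschitz constant for $h$ by Dobrushin coefficients of the derivative; see Nussbaum [14] and Gaubert and Qu [15].

**Proposition 3.1**
For every $n\ge2$ and $D>0$,

$$K_m(D)=\sup\{\tau:\ P,Q\in\mathcal P_d,\ \delta(P,Q)\le D\}\ge\theta. \tag{4}$$

The supremum is unchanged if all coefficients of $P$ and $Q$ are required to be positive. For every $\tau_0<K_m(D)$, there is a positive tensor of order $m$ and dimension $n$ with $\Delta\le D$ for which the method started at $(1,\dots,1)$ satisfies

$$\lim_{k\to\infty}\frac{\overline\lambda_{k+1}-\underline\lambda_{k+1}}{\overline\lambda_k-\underline\lambda_k}>\tau_0.$$

*Proof*
Denote the supremum in (4) by $K$. With $w=e^{D/2}$, the pair

$$P=\frac{1+wt^d}{1+w},\qquad Q=\frac{w+t^d}{1+w}$$

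shows that $K\ge(w-1)/(w+1)=\theta$.

Adding $\varepsilon(1+t+\dots+t^d)$ to both members of a pair moves $P/Q$ toward its value $1$ at $t=1$, so it does not increase $\delta$. Renormalizing and letting $\varepsilon\to0$ proves the assertion about positive coefficients.

Let $\mathcal A$ be essentially positive with $\Delta(\mathcal A)\le D$. For $y>0$, put $b_{il}=y_l\,\partial_lf_i(y)/(d\,f_i(y))$. By Euler's identity, $\sum_lb_{il}=1$. Fix $i,j$, and let $J=\{l:b_{il}>b_{jl}\}$. Let $y(t)$ be obtained from $y$ by multiplying the coordinates in $J$ by $t$. The polynomials

$$P(t)=f_i(y(t))/f_i(y),\qquad Q(t)=f_j(y(t))/f_j(y)$$

belong to $\mathcal P_d$, and $\delta(P,Q)\le D$. Therefore $\sum_{l\in J}(b_{il}-b_{jl})=p-q\le K$. It follows that, for every $v\in\mathbb R^n$,

$$\sum_l(b_{il}-b_{jl})v_l\le K\left(\max_lv_l-\min_lv_l\right). \tag{5}$$

Given $x,z>0$, take $v_l=\log(x_l/z_l)$ and $y_l=z_le^{sv_l}$, $0\le s\le1$. The left side of (5) is the derivative of $d^{-1}\log(f_i(y)/f_j(y))$ with respect to $s$. Integrating and maximizing over $i,j$ gives $h(F(x),F(z))\le Kh(x,z)$. Thus $K_m(D)\le K$.

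Conversely, take a pair with positive coefficients, $\delta(P,Q)\le D$, and $\tau>0$. Then $\tau<1$. For $c>0$, put $\xi=(x_2+\dots+x_n)/(n-1)$ and

$$f_1=c^{-d}\xi^dP(cx_1/\xi),\qquad f_2=\dots=f_n=\xi^dQ(cx_1/\xi).$$

These forms come from a positive tensor with $\Delta=\delta(P,Q)$. Starting from $(1,\dots,1)$, the numbers $u_k=\log(cx_1^{(k)}/x_2^{(k)})$ satisfy

$$u_0=\log c,\qquad u_{k+1}=\varphi(u_k),\qquad \varphi(u)=\frac1d\log\frac{P(e^u)}{Q(e^u)}.$$

Here $\varphi(0)=0$ and $\varphi'(0)=\tau$. If $c\ne1$ is close to $1$, then $u_k\ne0$, $u_k\to0$, and $u_{k+1}/u_k\to\tau$. Since $\gamma_k=d|u_{k+1}-u_k|$, we obtain $\gamma_{k+1}/\gamma_k\to\tau$. By (1), $\kappa(\mathcal A)\ge\tau$, and so $K_m(D)\ge K$. The last assertion follows from $\overline\lambda_k-\underline\lambda_k=\underline\lambda_k(e^{\gamma_k}-1)\sim\lambda_*\gamma_k$. □

We call a pair $P,Q\in\mathcal P_d$ *admissible* if all its coefficients are positive, $\delta(P,Q)\le D$, and $\tau>0$. Upper bounds for $K_m(D)$ need only be proved for admissible pairs. For such a pair, $0<q<p<1$, and the convexity of $j\mapsto t^j$ gives

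$$t^{dp}\le P(t)\le1-p+pt^d,\qquad t^{dq}\le Q(t)\le1-q+qt^d\qquad(t>0). \tag{6}$$

## 4. LINEAR CONVERGENCE

For an admissible pair, set

$$A=\frac p{1-p},\qquad B=\frac{1-q}q,\qquad M=\frac{1+\tau}{1-\tau}.$$

A direct computation gives

$$AB-M^2=\frac{(1-p-q)^2(M^2-1)}{4q(1-p)}\ge0. \tag{7}$$

We first give an elementary bound that does not involve the order.

**Proposition 4.1**
For all $m\ge2$ and $D>0$,

$$K_m(D)\operatorname{artanh}K_m(D)\le\frac D4,\qquad K_m(D)<1-\frac1{e^{D/2}+1}.$$

*Proof*
Take an admissible pair and choose $t$ with $t^d=AB$. By (6),

$$\frac{P(t)}{Q(t)}\ge(AB)^p\,\frac{1-p}{1-q},\qquad \frac{Q(1/t)}{P(1/t)}\ge(AB)^{-q}\,\frac{1-q}{1-p}.$$

Multiplying and using (7), we get $D\ge2\tau\log M=4\tau\operatorname{artanh}\tau$. This proves the first inequality.

Let $w=e^{D/2}$. At $\tau=w/(w+1)$, the increasing function $4\tau\operatorname{artanh}\tau$ equals $\frac{2w}{w+1}\log(2w+1)$. This exceeds $D=2\log w$, because $(2+1/w)^w>w$. The second inequality follows. □

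We now decide when Birkhoff's bound holds.

**Theorem 4.1**
For all $m\ge2$ and $D>0$,

$$K_m(D)\le\max\left\{\tanh\frac D4,\ \frac{m-3}{m-1}\right\}. \tag{8}$$

Moreover, $K_m(D)=\tanh(D/4)$ if and only if $e^{D/2}\ge m-2$.

*Proof*
Take an admissible pair with $\tau>(d-2)/d$. To prove (8), it suffices to show that $e^D\ge M^2$.

Put $a=d(1-p)$ and $b=dq$, so that $a+b=d(1-\tau)<2$. Replacing $(P,Q)$ by $(t^dQ(1/t),t^dP(1/t))$ preserves $\tau$ and $\delta$, and exchanges $a$ and $b$. We may therefore assume that $b\le a$, and hence that $b<1$. With $\eta=(a-b)/2$, we have, using (7),

$$A=\frac{d-a}a,\qquad B=\frac{d-b}b,\qquad AB-M^2=\frac{\eta^2(M^2-1)}{ab}. \tag{9}$$

Suppose that $t>0$ satisfies

$$(a-1)t\le a,\qquad t^{d-1}\ge\frac{d-b}{1-b}. \tag{10}$$

Then, for $1\le j\le d$,

$$(j-d+a)t^d\le at^j,\qquad \frac{t^j}{j-b}\le\frac{t^d}{d-b}. \tag{11}$$

Indeed, the first inequality is an equality for $j=d$, follows from (10) for $j=d-1$, and has a negative left side for $j\le d-2$. The second holds for $j=1$ and $j=d$, and its left side is log-convex in $j$.

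The definitions of $a$ and $b$ can be written as

$$(d-a)P_0=\sum_{j\ge1}(j-d+a)P_j,\qquad bQ_0=\sum_{j\ge1}(j-b)Q_j.$$

Together with (11), these give $P(t)\ge P_0(1+At^d)$ and $Q(t)\le Q_0(1+t^d/B)$. Letting $s\to0$ in the definition of $\delta$, we obtain

$$e^D\ge\frac{1+At^d}{1+t^d/B}. \tag{12}$$

There are two cases.

(1) $a\le1$. Then (10) holds for all large $t$, and (12) gives $e^D\ge AB\ge M^2$.

(2) $1<a<2$. Then $d\ge2$. Take $t=a/(a-1)>2$, so that

$$at^{d-2}\ge a(d-1)\ge d-2+a. \tag{13}$$

Since $1-b\ge a-1$,

$$t^{d-1}=\frac{at^{d-2}}{a-1}\ge1+\frac{d-1}{a-1}\ge1+\frac{d-1}{1-b}=\frac{d-b}{1-b}.$$

Thus (10) holds. The right side of (12) is at least $M^2$ exactly when $t^d(AB-M^2)\ge B(M^2-1)$. By (9), this is equivalent to $t^d\eta^2\ge a(d-b)$. Now $d-b=d-a+2\eta$ and $\eta\ge a-1$. As $\eta^2/(d-a+2\eta)$ increases with $\eta$, we conclude from (13) that

$$\frac{t^d\eta^2}{d-b}\ge\frac{t^d(a-1)^2}{d-2+a}=\frac{a^2t^{d-2}}{d-2+a}\ge a.$$

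This proves (8).

Let $w=e^{D/2}$. The condition $w\ge d-1$ is equivalent to $\theta\ge(d-2)/d$. When it holds, (4) and (8) give $K_m(D)=\theta$.

It remains to consider $1<w<d-1$. For small $\varepsilon>0$, put $\varepsilon'=\varepsilon^{d/(d-1)}$ and

$$U=t^d+w\varepsilon t^{d-1},\qquad V=1-\varepsilon t^{d-1}+\varepsilon't^d.$$

Both are positive for $t>0$, since $V=1-s^{d-1}+s^d$ with $s=\varepsilon^{1/(d-1)}t$. The polynomials

$$wU+V=1+(w^2-1)\varepsilon t^{d-1}+(w+\varepsilon')t^d,\qquad U+wV=w+(1+w\varepsilon')t^d$$

have nonnegative coefficients, and their ratio lies in $[1/w,w]$. Normalize them to obtain $P,Q\in\mathcal P_d$ with $\delta(P,Q)\le D$. Since $\varepsilon'=o(\varepsilon)$,

$$p-q=\frac{w-1}{w+1}+(w-1)\left(\frac{d-1}d-\frac w{w+1}\right)\varepsilon+o(\varepsilon).$$

The coefficient of $\varepsilon$ is positive because $1<w<d-1$. Hence $K_m(D)>\theta$. □

For the Ng–Qi–Zhou method, these results have the following consequence.

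**Corollary 4.1**
Let $\mathcal A$ be essentially positive with $\Delta=\Delta(\mathcal A)>0$, and let $\alpha=K_m(\Delta)$. Then

$$\alpha<1-\beta/\overline R,$$

and $\alpha=\tanh(\Delta/4)$ if $e^{\Delta/2}\ge m-2$. For every positive starting point, $\gamma_{k+1}\le\alpha\gamma_k$ for all $k\ge0$. For $0<\varepsilon<\Delta$, the method reaches $\overline\lambda_k/\underline\lambda_k\le e^\varepsilon$ within

$$1+\left\lceil\frac{\log(\Delta/\varepsilon)}{\log(1/\alpha)}\right\rceil$$

iterations. If $x^{(0)}=(1,\dots,1)$, then $\overline\lambda_k-\underline\lambda_k\le\overline R\Delta\alpha^{k-1}$ for $k\ge1$.

*Proof*
By (2), $e^{\Delta/2}+1\le\overline R/\beta$. The assertions about $\alpha$ therefore follow from Proposition 4.1 and Theorem 4.1. The others follow from (1), Theorem 2.1, and $\overline\lambda_k-\underline\lambda_k\le\overline\lambda_k\gamma_k$. □

## 5. SMALL DIAMETERS

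We next measure how far Birkhoff's bound can fail. The inequality in the following lemma is a special case of Bernstein's inequality for rational functions with prescribed poles; see Borwein and Erdélyi [16]. We include the classical comparison proof, because we also need the extremal function.

**Lemma 5.1**
Let $S$ be a real polynomial of degree at most $d$, and suppose that $r(t)=S(t)/(1+t^d)$ satisfies $|r|\le1$ on $(0,\infty)$. Then

$$|tr'(t)|\le d\Lambda_d/2\qquad(t>0).$$

If $d$ is odd, there is a real polynomial $T_d$ of degree at most $d$ such that

$$|T_d(t)|\le1+t^d\quad(t>0),\qquad T_d(1)=0,\qquad T_d'(1)=d\Lambda_d,$$

and the absolute values of its coefficients have sum at most $4^d$.

*Proof*
Put $\phi_j=(2j-1)\pi/(2d)$ and $H(z)=\prod_{j=1}^d(z-e^{\mathrm i\phi_j})$. For real $z$,

$$H(z)^2=(1+z^{2d})e^{\mathrm i\Theta(z)},\qquad \Theta(z)=2\sum_j\arg(z-e^{\mathrm i\phi_j}),$$

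where the arguments lie in $(-\pi,0)$. The function $\Theta$ increases by $2\pi d$ along the real line. For $z>0$,

$$z\Theta'(z)=\sum_j\frac{2\sin\phi_j}{z+z^{-1}-2\cos\phi_j}\le\sum_j\cot\frac{\phi_j}2=d\Lambda_d, \tag{14}$$

with equality at $z=1$.

Let $R(z)=r(z^2)$. By scaling, we may assume that $\sup_{\mathbb R}|R|<1$. Given $z_0>0$, choose $\psi$ so that $C=\cos(\Theta-\psi)$ satisfies $C(z_0)=R(z_0)$ and $C'(z_0)R'(z_0)\ge0$. The points at which $C=\pm1$ divide $\mathbb R\cup\{\infty\}$ into $2d$ arcs, and $C-R$ changes sign on each arc. Since $C-R$ is a rational function of degree at most $2d$, it has exactly one zero on each arc, and that zero is simple. At $z_0$, its derivative therefore has the sign of $C'(z_0)$. Hence

$$|R'(z_0)|\le|C'(z_0)|\le\Theta'(z_0).$$

As $tr'(t)=zR'(z)/2$ for $t=z^2$, the first assertion follows from (14).

For real $z$ we have $H(-z)=(-1)^d\overline{H(z)}$. Hence $\operatorname{Re}H(z)^2=T(z^2)$ for a real polynomial $T$ of degree $d$, and $T(z^2)=(1+z^{2d})\cos\Theta(z)$. The coefficient bound follows by expanding $H^2$. Finally, $\Theta(1)=\sum_j(\phi_j-\pi)=-d\pi/2$. For odd $d$, this gives $T(1)=0$ and $|T'(1)|=\Theta'(1)=d\Lambda_d$. Take $T_d=\pm T$. □

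**Proposition 5.1**
Let $N$ and $l$ be positive integers, with $N$ odd and $Nl\le d$. Then

$$K_m(D)\ge\frac{Nl}d\cdot\frac{\Lambda_N\theta}{1+4^N\theta/2}. \tag{15}$$

*Proof*
Let $T_N^*$ be obtained from $T_N$ by replacing each coefficient by its absolute value. Put $W(s)=1+s^N+\theta T_N^*(s)$ and

$$P(t)=\frac{W(t^l)+\theta T_N(t^l)}{W(1)},\qquad Q(t)=\frac{W(t^l)-\theta T_N(t^l)}{W(1)}.$$

Then $P,Q\in\mathcal P_d$. Since $|T_N|\le W$ on $(0,\infty)$, we have $\delta(P,Q)\le2\log\frac{1+\theta}{1-\theta}=D$. Also,

$$p-q=\frac{2\theta Nl\Lambda_N}{d\,W(1)},\qquad W(1)\le2+4^N\theta.$$

Now apply (4). □

**Theorem 5.1**
For all $m\ge2$ and $D>0$,

$$K_m(D)\le\Lambda_{m-1}\tanh(D/4).$$

If $m$ is even, then $K_m(D)/\tanh(D/4)\to\Lambda_{m-1}$ as $D\to0$.

*Proof*
Take an admissible pair. Put $\sigma=(p+q)/2$ and $L(t)=2(1-\sigma+\sigma t^d)$. By (6),

$$P(t)+Q(t)\le L(t)\qquad(t>0). \tag{16}$$

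Let $D_+=\sup\log(P/Q)$ and $D_-=\sup\log(Q/P)$, with suprema over $t>0$. These numbers are nonnegative, and their sum is at most $D$. By (16), the values of $(P-Q)/L$ lie in

$$[-\tanh(D_-/2),\ \tanh(D_+/2)].$$

By the concavity of $\tanh$ on $[0,\infty)$, this interval has length at most $2\theta$. Its midpoint $r_0$ satisfies $|r_0|\le\theta$. Define

$$G=\frac{P-Q-r_0L}{\theta L}.$$

Then

$$|G(t)|\le1\quad(t>0),\qquad G'(1)=\frac{d\tau}{2\theta}. \tag{17}$$

Choose $c>0$ with $c^d=(1-\sigma)/\sigma$, so that $L(ct)=2(1-\sigma)(1+t^d)$. Lemma 5.1, applied to $G(ct)$ at $t=1/c$, gives $G'(1)\le d\Lambda_d/2$. Hence $\tau\le\Lambda_d\theta$.

For even $m$, the limit follows from (15) with $N=d$ and $l=1$. □

The proof of the upper bound used (16) only on the positive axis. Because the coefficients of $P$ and $Q$ are nonnegative, (16) also bounds $|P-Q|$ in the complex plane. This gives an estimate that is independent of $d$. The logarithm in the next lemma is analogous to the one found by Nevai and Totik [17] in Markov's inequality for the weight $e^{-|x|}$. Below, $C_0,C_1,\dots$ denote absolute constants.

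**Lemma 5.2**
Let $\ell\ge1$, and let $E$ be an entire function such that

$$|E(u)|\le1+e^u\quad(u\in\mathbb R),\qquad |E(u)|\le e^\ell(1+e^{\operatorname{Re}u})\quad(u\in\mathbb C).$$

Then $g(u)=E(u)/(1+e^u)$ satisfies $|g'(u_0)|\le\frac1\pi\log\ell+C_0$ for every real $u_0$.

*Proof*
Apply the two-constants theorem to $E$ in the two left quadrants and to $e^{-u}E$ in the two right quadrants. In each quadrant, the function is bounded by $2e^\ell$ throughout and by $2$ on the real boundary ray. At angle $\vartheta$ from that ray, the harmonic measure of the imaginary boundary ray is $2\vartheta/\pi\le\sin\vartheta$. Therefore, for $u\ne0$,

$$|E(u)|\le2\max\{1,e^{\operatorname{Re}u}\}\exp\left(\ell\,|\operatorname{Im}u|/|u|\right).$$

On the set of points at distance at least $2$ from the zeros of $1+e^u$, the quotient $|1+e^u|/\max\{1,e^{\operatorname{Re}u}\}$ has a positive lower bound. This follows from periodicity and from its limit $1$ as $\operatorname{Re}u\to\pm\infty$. On this set we thus have, with $C_1\ge1$,

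$$|g(u)|\le C_1\exp\left(\ell\,|\operatorname{Im}u|/|u|\right). \tag{18}$$

Put $N=\lceil4\ell\rceil$ and $\varrho=2\pi N$. Then (18) holds on the circle $|u|=\varrho$ and in the strip $|\operatorname{Im}u|\le1$.

We improve this bound on the edges of the strip. Let $y_j=(2j-1)\pi$ and

$$\Pi(u)=\prod_{j=1}^N\frac{u-\mathrm iy_j}{u+\mathrm iy_j}.$$

The function $g\Pi$ is analytic on the closed upper half-disc of radius $\varrho$, and $|g\Pi|\le1$ on its diameter. On the semicircle, with $v=\operatorname{Im}u$,

$$\left|\frac{u-\mathrm iy_j}{u+\mathrm iy_j}\right|^2=1-\frac{4y_jv}{|u+\mathrm iy_j|^2}\le e^{-y_jv/\varrho^2}.$$

Since $\sum_jy_j=\pi N^2$, it follows that $|\Pi(u)|\le e^{-Nv/(4\varrho)}\le e^{-\ell v/\varrho}$ there. By (18) and the maximum principle, $|g\Pi|\le C_1$ on the half-disc. On the part of the line $\operatorname{Im}u=1$ inside the half-disc, we obtain

$$|g(u)|\le C_1\prod_{j=1}^N\frac{y_j+1}{y_j-1}\le C_2N^{1/\pi},$$

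because $\log\frac{y_j+1}{y_j-1}=\frac1{\pi j}+O(j^{-2})$. On the rest of this line, (18) gives $|g|\le eC_1$. The lower half-plane is treated in the same way. Hence

$$|g(u)|\le C_3N^{1/\pi}\qquad(\operatorname{Im}u=\pm1). \tag{19}$$

We finish with the contour integral behind M. Riesz's interpolation formula. Let $s=1+\frac1\pi\log N$, and integrate

$$\frac1{2\pi\mathrm i}\cdot\frac{g(u_0+\zeta)}{\zeta^2\cos s\zeta}$$

around the rectangle $|\operatorname{Re}\zeta|\le k\pi/s$, $|\operatorname{Im}\zeta|\le1$, where $k$ is a positive integer. On the vertical sides, $g$ is bounded and $|\cos s\zeta|\ge1$, so their contribution tends to zero as $k\to\infty$. On the horizontal sides, $|\cos s\zeta|\ge\sinh s\ge N^{1/\pi}$. By (19), they contribute at most $C_3$ in modulus.

The pole at $0$ contributes $g'(u_0)$. The other possible poles are the real points $\zeta_j=(j+\frac12)\pi/s$, and each contributes at most $1/(s\zeta_j^2)$ in modulus. Consequently,

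$$|g'(u_0)|\le C_3+\frac s{\pi^2}\sum_{j\in\mathbb Z}\frac1{(j+\frac12)^2}=C_3+s.$$

As $N\le5\ell$, the lemma follows. □

**Theorem 5.2**
There is an absolute constant $C$ such that, for all $m\ge2$ and $D>0$, with $\theta=\tanh(D/4)$,

$$\left|\frac{K_m(D)}\theta-\frac2\pi\log\min\left\{m-1,\ \log\frac e\theta\right\}\right|\le C.$$

*Proof*
Put $\ell=\log(e/\theta)>1$ and $\nu=\min\{d,\ell\}\ge1$.

For the upper bound, take an admissible pair and keep the notation of the proof of Theorem 5.1. Let $g(u)=G(ce^{u/d})$. Then

$$E(u)=(1+e^u)g(u)=\frac{(P-Q-r_0L)(ce^{u/d})}{2\theta(1-\sigma)}$$

is entire. The polynomials $P$, $Q$, and $L$ have nonnegative coefficients, so (16) gives $|(P-Q-r_0L)(t)|\le(1+\theta)L(|t|)$ for complex $t$. Thus

$$|E(u)|\le\frac{1+\theta}\theta(1+e^{\operatorname{Re}u})\le e^\ell(1+e^{\operatorname{Re}u}).$$

By (17), $|g|\le1$ on $\mathbb R$, and $g'(u_0)=\tau/(2\theta)$ at $u_0=-d\log c$. Lemma 5.2 gives $\tau/\theta\le\frac2\pi\log\ell+2C_0$. Combining this with Theorem 5.1 and (3), we get

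$$K_m(D)/\theta\le\frac2\pi\log\nu+O(1).$$

For the lower bound, $K_m(D)\ge\theta$ suffices when $\nu<12$. Let $\nu\ge12$, and put $l=\lceil2d/\nu\rceil$. Since $\nu\le d$, we have $\nu/3\le d/l\le\nu/2$. Let $N$ be the largest odd integer not exceeding $d/l$. Then

$$\frac\nu6\le N\le\frac\nu2,\qquad \frac{Nl}d\ge\frac N{N+2},\qquad 4^N\theta\le e\left(\frac2e\right)^\nu.$$

By (15) and (3),

$$K_m(D)/\theta\ge\left(1-O(1/\nu)\right)\Lambda_N=\frac2\pi\log\nu+O(1).$$

□

Taking the supremum over $m$ gives the behavior of the best bound that is independent of the order.

**Corollary 5.1**
As $D\to0$,

$$\sup_{m\ge2}K_m(D)=\frac D{2\pi}\log\log\frac1D+O(D).$$

In particular, no constant multiple of Birkhoff's bound is valid for essentially positive tensors of all orders.

## 6. EXAMPLES

The first example exhibits the failure of Birkhoff's bound at the lowest possible order.

**Example 6.1**
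Let $m=4$ and $n=2$, and let $\mathcal A$ be a nonnegative tensor with

$$f_1=16x_1^3+45x_1^2x_2+20x_2^3,\qquad f_2=20x_1^3+45x_1x_2^2+16x_2^3.$$

It is essentially positive, with $\lambda_*=81$ and eigenvector $(1,1)$. The identities

$$5f_1-4f_2=9x_2(5x_1-2x_2)^2,\qquad 5f_2-4f_1=9x_1(2x_1-5x_2)^2$$

show that $f_1/f_2$ has range $[4/5,5/4]$ on the positive orthant. Hence $\tanh(\Delta/4)=1/9$. As in the proof of Proposition 3.1, for starting points near $(1,1)$ and not proportional to it, the ratio of successive gaps tends to $(138-105)/243=11/81$. Table I compares the factors.

Table I. Convergence factors for Example 6.1.

| Birkhoff's formula | Limiting ratio | Theorem 5.1 | $1-\beta/\overline R$ |
|---|---|---|---|
| $9/81$ | $11/81$ | $15/81$ | $65/81$ |

The second example shows how much Theorem 4.1 can gain over the earlier bounds.

**Example 6.2**
Let $\mathcal A$ be an essentially positive third-order tensor with entries in $\{0,1\}$ and $a_{ijk}=a_{ikj}$. Let $\Gamma_i$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs $\{j,k\}$ with $a_{ijk}=0$. Let $\omega$ be the largest of the clique numbers $\omega(\Gamma_i)$.

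By the theorem of Motzkin and Straus [18], the maximum of $2\sum_{\{j,k\}\in E(\Gamma_i)}x_jx_k$ on the standard simplex is $1-1/\omega(\Gamma_i)$. Hence $1/\omega\le f_i\le1$ on the simplex, and $\Delta\le2\log\omega$. Theorem 4.1 gives

$$\kappa(\mathcal A)\le\frac{\omega-1}{\omega+1}.$$

On the other hand, $\beta=1$ and $\overline R\ge n^2/\omega$. If all the graphs are triangle-free, our factor is at most $1/3$ in every dimension, whereas the factor of [4] is at least $1-2/n^2$.

If the graphs are not all equal, the multilinear theorem of [12] gives only $\kappa(\mathcal A)\le1$. Indeed, choose indices with $a_{ijk}=0$ and $a_{i'jk}=1$, and freeze either argument at the $k$th unit vector. The resulting matrix has a positive $k$th column and a nonzero $j$th column containing a zero. Its image therefore has infinite diameter.

If only one of the graphs has edges, then $\Delta=\log\omega$, so computing $\Delta$ exactly is NP-hard. As the example illustrates, an upper bound for $\Delta$ is enough to apply our results.

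## REFERENCES

1. Pearson K. Essentially positive tensors. *International Journal of Algebra* 2010; **4**:421–427.
2. Chang KC, Pearson K, Zhang T. Perron–Frobenius theorem for nonnegative tensors. *Communications in Mathematical Sciences* 2008; **6**:507–520.
3. Ng M, Qi L, Zhou G. Finding the largest eigenvalue of a nonnegative tensor. *SIAM Journal on Matrix Analysis and Applications* 2009; **31**:1090–1099.
4. Zhang L, Qi L. Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor. *Numerical Linear Algebra with Applications* 2012; **19**:830–841.
5. Zhang L, Qi L, Xu Y. Linear convergence of the LZI algorithm for weakly positive tensors. *Journal of Computational Mathematics* 2012; **30**:24–33.
6. Lv H, Chen M. Algorithm and linear convergence of the H-spectral radius of weakly irreducible quasi-positive tensors. *Open Mathematics* 2025. DOI: 10.1515/math-2025-0194.
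7. Friedland S, Gaubert S, Han L. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra and Its Applications* 2013; **438**:738–749.
8. Hu S, Huang ZH, Qi L. Strictly nonnegative tensors and nonnegative tensor partition. *Science China Mathematics* 2014; **57**:181–195.
9. Lins B. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098.
10. Birkhoff G. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 1957; **85**:219–227.
11. Hopf E. An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics* 1963; **12**:683–692.
12. Gautier A, Tudisco F. The contractivity of cone-preserving multilinear mappings. arXiv:1808.04180.
13. Fasino D, Tudisco F. Ergodicity coefficients for higher-order stochastic processes. arXiv:1907.04841.
14. Nussbaum RD. Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential and Integral Equations* 1994; **7**:1649–1707.
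15. Gaubert S, Qu Z. Dobrushin's ergodicity coefficient for Markov operators on cones. *Integral Equations and Operator Theory* 2015; **81**:127–150.
16. Borwein P, Erdélyi T. Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika* 1996; **43**:413–423.
17. Nevai P, Totik V. Weighted polynomial inequalities. *Constructive Approximation* 1986; **2**:113–127.
18. Motzkin TS, Straus EG. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 1965; **17**:533–540.
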